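# What LoDAdaC learns: private second moments turn decentralized training into a vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Adam-type methods save communication by never exchanging second moments. Such methods can miss stationary points when the agents' data differ, but little is known about the model they learn instead. We determine this model for the unmodified LoDAdaC framework of W. Liu et al. (2026), with momentum, local steps and compression. On every finite exponential family and every softmax table, the parameters and second moments together perform mirror descent on a jointly convex function. With Adam, the predictions converge, at mean-square rate $O(N^{-1/2})$ in $N$ steps, to the minimizer of a weighted sum of Adam's own denominators. For class probabilities, this minimizer is the outcome of a vote. When the local data are nearly identical, one agent that lacks a class erases it, so the network learns the intersection of the agents' vocabularies. The effect occurs even on i.i.d. data. For Zipf-distributed tokens we find the sharp erasure threshold, and we prove that $n$ agents with $M$ samples each have the same order of error as one learner with $M/\log n$ samples. A square-root voting inequality extends erasure to general smooth networks when the step size is small relative to $1-\beta_2$.

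## 1 Introduction

Decentralized learning trains one model across agents that hold separate data and talk only to their neighbors in a graph. Because links are slow, practical methods shorten their messages by *compressed communication* (CC) and space them out by *multiple local training* (MLT). For language models they also use Adam-type updates (Kingma & Ba, 2015), partly because Adam fits rare tokens much faster than gradient descent does (Kunstner et al., 2024).

LoDAdaC (W. Liu et al., 2026) combines all three techniques. It transmits only model differences, so each agent scales its steps by a second moment computed from its own data. DADAM (Nazari et al., 2022) and DiLoCo (Douillard et al., 2023) also keep second moments private. This is known to cause a bias, which earlier work bounds or corrects. Uncorrected methods nevertheless remain in use, often on a random split of one data set. This raises the following question:

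$$
\begin{array}{c}\textit{Which model does unmodified LoDAdaC learn,}\\ \textit{and is it the right one when the data are split i.i.d.?}\end{array}\tag{Q}
$$

### 1.1 Contributions

We answer (Q) exactly for finite exponential families and softmax tables. LoDAdaC minimizes an explicit convex function of the model's predictions, different from the training loss (Theorem 3.1). The limit does not depend on the graph, the compressor, the number of local steps or the momentum. The main technical observation is that the second-moment recursion is itself a mirror descent step on the function that the parameters descend. We therefore need no contraction assumption and no separation of time scales.

We then describe the limit. Sufficiently many agents that lack a class push its probability below the numerical offset $\sqrt\delta$, and one such agent suffices when the data are nearly homogeneous (Theorem 3.2). On i.i.d. Zipf data with exponent $a$, the $\ell_1$ error of the limit is

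$$\Theta\big((\log n/M)^{1-1/a}\big),$$

whereas the pooled empirical distribution has error $O((nM)^{-(1-1/a)})$ (Theorem 3.3). A large network thus learns less than any one of its agents would learn alone.

Finally, for general networks we show that an agent with $k$ examples of a class has at most about $\sqrt k$ votes for it, while each agent without the class has at least one vote against (Theorem 3.4). The constant in this comparison is optimal.

### 1.2 Problem formulation and technical assumptions

The training problem of the $n$ agents is

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x,\xi).$$

We write $v_i(x)=\mathbb E[\nabla F_i(x,\xi)\circ\nabla F_i(x,\xi)]$ for the vector of second moments at agent $i$.

**Assumption 1.** All samples are independent. Each $\nabla F_i(\cdot,\xi)$ is $L$-Lipschitz and has norm at most $B$.

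**Assumption 2.** The mixing matrix $W$ is doubly stochastic, and $\rho=\|W-\mathbf 1\mathbf 1^\top/n\|_2<1$. The compressor uses fresh randomness and satisfies $\mathbb E\|\mathcal Q[x]-x\|^2\le\eta^2\|x\|^2$ with $0\le\eta<1$. The consensus step size satisfies $0<\gamma\le(1-\rho)(1-\eta^2)/100$.

The next assumption describes the models whose limit we identify. It is not used in Theorem 3.4.

**Assumption 3.** There is a convex function $h$ with Lipschitz gradient $p(x)=\nabla h(x)$. The values of $p$ lie in a compact convex set $\mathcal P$ on which the conjugate $h^*$ is finite. For every agent $i$ and coordinate $c$,

$$\partial_cf_i(x)=w_{ic}A_{ic}\,(p_c(x)-q_{ic}),\qquad v_{ic}(x)=A_{ic}\,(p_c(x)-q_{ic})^2+s_{ic},\tag{1}$$

with constants $q_{ic}$, $w_{ic}>0$ and $A_{ic},s_{ic}\ge0$, where $\sum_iA_{ic}>0$.

In both examples below, $F_i$ is the mean negative log-likelihood of $b$ independent draws from the data of agent $i$.

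**Example 1.1 (exponential families).** Let $y$ range over a finite set, with arbitrary features $\chi(y)\in\mathbb R^d$. Put $h(x)=\log\sum_ye^{\langle x,\chi(y)\rangle}$ and $\mathcal P=\operatorname{conv}\{\chi(y)\}$, so that $h^*\le0$ on $\mathcal P$. A stochastic gradient is $p(x)$ minus the batch mean of $\chi$. Hence (1) holds with $w_{ic}=A_{ic}=1$, $q_{ic}=\mathbb E_i\chi_c$ and $s_{ic}=\operatorname{Var}_i(\chi_c)/b$.

The choice $\chi(y)=e_y$ is the *unigram model*. There $p(x)$ is the softmax of $x$, $q_i$ is the class distribution of agent $i$, and $s_{ic}=q_{ic}(1-q_{ic})/b$.

**Example 1.2 (softmax tables).** Each context $\omega$ has its own logits, as in a bigram model, and occurs at some agent. Then $h$ is a sum of log-sum-exp functions and $\mathcal P$ is a product of simplices. Suppose an agent sees $\omega$ with probability $r$, followed by label $c$ with conditional probability $q$. Coordinate $(\omega,c)$ of a one-example gradient has mean $r(p-q)$ and second moment $r[(p-q)^2+q(1-q)]$. So (1) holds with

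$$A=\frac{r(1+(b-1)r)}b,\qquad w=\frac b{1+(b-1)r},\qquad s=\frac{rq(1-q)}b.$$

### 1.3 Notations and definitions

Products $\circ$, quotients and square roots of arrays are entrywise, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For $X=[x_1,\dots,x_n]$, let $\bar x=X\mathbf 1/n$ and $X_\perp=X-\bar x\mathbf 1^\top$. A run has $T$ rounds of $K$ local steps, and $N=TK$.

Except in Theorem 3.3 and its proof, $C$ and $O(\cdot)$ may depend on the problem and on $x^0,n,K,\rho,\eta,\gamma,\beta_1,\delta$. They do not depend on $t$, $T$, the step size $\alpha$, or $\beta_2$.

## 2 Related work

### 2.1 Distributed adaptive methods with private second moments

Chen et al. (2020b; 2023) give one-dimensional examples in which local or decentralized adaptive methods fail to reach stationarity, and they repair the methods by sharing second moments. Wang et al. (2021) prove convergence to a biased fixed point when optimizer states restart in every round. They assume that the local operators are contractions, and they compute the fixed point for quadratics with frozen preconditioners. J. Liu (2026) bounds the error floor in terms of preconditioner drift. Belilovsky et al. (2026) study why DiLoCo deteriorates as replicas are added, through update covariances and a one-step mean mismatch. Table 1 compares these results with ours.

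| Work | Setting | Conclusion for the uncorrected method |
|---|---|---|
| Chen et al. (2020b; 2023) | one-dimensional examples | stationarity fails |
| Wang et al. (2021) | restarted states, contraction assumed | implicit fixed point |
| J. Liu (2026) | bounded preconditioner drift | upper bound on the error floor |
| Belilovsky et al. (2026) | one step from a shared state | bound on the mean mismatch |
| This paper | persistent second moments, MLT, CC, Assumption 3 | global convergence to an explicit limit, with a rate |

*Table 1: Results on private second moments.*

### 2.2 Surrogate objectives and medians

Local SGD is known to optimize surrogate objectives (Wang et al., 2020; Charles & Konečný, 2021). Adam can be read as a variance-damped sign method (Balles & Hennig, 2018), and majority-vote sign methods follow the median of the local gradients (Chen et al., 2020a). A smoothed $\ell_1$ norm of the gradient also appears in the backward error analysis of Adam (Cattaneo et al., 2024).

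Our proof draws on three established ideas. The first is the variational formula for a square root, used in half-quadratic minimization (Charbonnier et al., 1997) and in the design of AdaGrad (Duchi et al., 2011). The second is the view of nonlinear preconditioning as descent in gradient space (Maddison et al., 2021). The third is the potential argument for mirror descent (Nemirovski & Yudin, 1983). We have not found the joint mirror descent structure of the parameters and running second moments in earlier work.

### 2.3 Adaptive methods and rare tokens

For non-distributed training, Stollenwerk & Stollenwerk (2025) trace a common drift of the output embeddings to Adam's second moment, and Kar (2026) studies why adaptive optimizers underestimate rare tokens. Our effect has a different source. We let $\beta_2\to1$, and a single agent then learns its own empirical distribution exactly. All of the distortion below comes from combining agents.

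## 3 The limit of decentralized adaptive methods with MLT and CC

We recall the algorithm, identify its limit, and then interpret the limit as a vote. Proofs are in the appendices.

### 3.1 The algorithmic framework

**Algorithm 1 (LoDAdaC; W. Liu et al., 2026).** Fix $\alpha\in(0,1]$, $\beta_1\in[0,1)$ and $\delta>0$. Start from $X^0=\underline X^0=x^0\mathbf 1^\top$ and $m_i^{-1}=u_i^{-1}=0$. For $t=0,\dots,N-1$:

1. Agent $i$ computes $g_i^t=\nabla F_i(x_i^t,\xi_i^t)$ and sets
$$m_i^t=\beta_1m_i^{t-1}+(1-\beta_1)g_i^t,\qquad u_i^t=(1-\lambda_t)u_i^{t-1}+\lambda_t\,\mathcal M(g_i^t\circ g_i^t).$$
2. With $\sigma_i^t=\sqrt{u_i^{t-1}+\delta}$, it sets $x_i^{t+1/2}=x_i^t-\alpha\, m_i^t/\sigma_i^t$.
3. If $K$ divides $t+1$, the agents compress column by column and mix:
$$\underline X^{t+1}=\underline X^t+\mathcal Q[X^{t+1/2}-\underline X^t],\qquad X^{t+1}=X^{t+1/2}+\gamma\underline X^{t+1}(W-I).$$
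Otherwise $X^{t+1}=X^{t+1/2}$ and $\underline X^{t+1}=\underline X^t$.

We treat three of the framework's optimizers:

- **Adam:** $\lambda_t=\lambda=1-\beta_2\in(0,1)$, and $\mathcal M$ is the identity.
- **Averaged AdaGrad:** $\lambda_t=1/(t+1)$, and $\mathcal M$ is the identity.
- **Adam-mini with one block:** $\lambda_t=\lambda$, and $\mathcal M$ replaces every entry by the mean of all entries.

### 3.2 Convergence analysis

We begin with a version of the consensus bound of W. Liu et al. (2026) that holds at every step.

**Lemma 3.1.** Under Assumptions 1–2, for all $t$,

$$\mathbb E\|X_\perp^t\|^2\le\frac{4\alpha^2K^2nB^2}{\delta\gamma^2(1-\rho)^2}.$$

By (1), $v_i$ is a quadratic function of $p=p(x)$, which we also write as $v_i(p)$. Define

$$S_i(p)=\sqrt{\mathcal Mv_i(p)+\delta},\qquad \Psi(p)=\frac1n\sum_{i,c}w_{ic}\,S_{ic}(p).\tag{2}$$

Here $S_i(p)$ is the denominator that agent $i$ would form from its exact second moments.

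**Theorem 3.1 (the hidden objective).** Let Assumptions 1–3 hold. For Adam-mini, suppose also that $w_{ic}$ does not depend on $c$. Then $\Psi$ has a unique minimizer $p^*$ on $\mathcal P$, and

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\Big[\|p(\bar x^t)-p^*\|^2+\frac1n\|X_\perp^t\|^2\Big]\le C\varepsilon_N,\tag{3}$$

$$\Big\|\frac{\mathbb E\bar x^N-x^0}{\alpha N}+\nabla\Psi(p^*)\Big\|\le C\sqrt{\varepsilon_N}.\tag{4}$$

For Adam and Adam-mini, $\varepsilon_N=\frac1{\alpha N}+\frac1{\lambda N}+\alpha+\lambda$. For averaged AdaGrad, $\varepsilon_N=(\alpha N)^{-\kappa}+\alpha$, where $\kappa\in(0,\frac12]$ depends only on the problem and $\delta$.

The choices $\alpha=\Theta(N^{-1/2})$ and $\beta_2=\sqrt N/(\sqrt N+1)$ of W. Liu et al. (2026) give $\varepsilon_N=O((TK)^{-1/2})$ for Adam. Larger values of $\beta_2$ give the same limit as long as $\lambda N\to\infty$. By (4), the parameters may keep moving at constant velocity while the predictions converge.

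**Remark 3.1.** In the unigram model, $\nabla f(x)=p(x)-\bar q$, where $\bar q=\frac1n\sum_iq_i$. The average squared gradient therefore tends to $\|p^*-\bar q\|^2$, which can be positive. This conflicts with Theorem 3.2 of W. Liu et al. (2026). The discrepancy comes from their Lemma A.6, which estimates $\nabla f_i(x_i^t)-\nabla f(\bar x^t)$ as if it were $\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)$. That step is valid when all $f_i$ coincide. Our proofs do not rely on their results.

### 3.3 Vetoes, plurality, and the loss of statistical speed up

In the unigram model, let $\pi_c$ be the fraction of agents with $q_{ic}=0$, and put

$$\underline q_c=\min_iq_{ic},\qquad \tau=1-\sum_c\underline q_c,\qquad \bar\nu=\frac{\sqrt{2b}\,\tau}{\sum_c\sqrt{\underline q_c}}.$$

The number $\tau$ measures heterogeneity. For two agents it is the total variation distance between $q_1$ and $q_2$.

**Theorem 3.2 (veto).** Consider the unigram model with $\tau<1$ and all $q_{ic}\le1/3$. For Adam and averaged AdaGrad, the following hold.

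(i) If $\pi_c>0$ and $\pi_c\ge\sqrt2\,(\sqrt{b\bar q_c}+\bar\nu)$, then $p_c^*\le\sqrt\delta$.

(ii) If $(b-1)\max_c(\bar q_c-\underline q_c)\le1/3$, then $p_c^*\ge\underline q_c$ for all $c$.

(iii) In particular, let $\tau\le1/(16bn^2)$. Then every class held by all agents has $p_c^*\ge\underline q_c>0$, and every other class has $p_c^*\le\sqrt\delta$.

For one-block Adam-mini, in contrast, $p_c^*\ge\bar q_c/(2\sqrt b)$ for all $c$.

Adam's customary offset corresponds to $\sqrt\delta=10^{-8}$. The veto arises because an agent that lacks a class sees a tiny but noiseless gradient for it, which normalization turns into a full step. An agent that holds the class with small frequency $q$ sees a noisy gradient, and its mean upward step is at most $\sqrt{bq}$.

Now let each agent train on its own $M$ independent samples from a common distribution $\theta$ on $d\ge M$ classes, so that $q_i$ is an empirical distribution. Assume a Zipf law:

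$$\kappa_1c^{-a}\le\theta_c\le\min\{\kappa_2c^{-a},1/4\},\qquad 1<a<2.\tag{5}$$

**Theorem 3.3 (i.i.d. data).** There are $\kappa_0,M_0>0$ such that the following hold for Adam and averaged AdaGrad whenever $M\ge M_0$, $2\le n\le M$ and $\sqrt\delta\le\kappa_0/M$. All constants depend only on $a,b,\kappa_1,\kappa_2$.

(i) Let $n\le\kappa_0\sqrt{M/\log M}$. With probability $1-O(1/M)$, all classes seen by every agent have $p_c^*\ge1/M$, and all other classes have $p_c^*\le\sqrt\delta$.

(ii) Put $n_*=\min\{n,\sqrt M\}$ and fix $\epsilon\in(0,1)$. As $n\to\infty$, uniformly in $c$,

$$
\begin{aligned}
M\theta_c\le(1-\epsilon)\log n_*\ &\Longrightarrow\ \Pr\big(p_c^*\le\sqrt\delta\big)\to1,\\
M\theta_c\ge(1+\epsilon)\log n_*\ &\Longrightarrow\ \Pr\big(p_c^*\ge\tfrac1{2M}\big)\to1.
\end{aligned}
$$

(iii) The errors of the network, of one agent alone, and of the pooled data are

$$\mathbb E\|p^*-\theta\|_1=\Theta\Big(\big(\tfrac{\log n}M\big)^{1-\frac1a}\Big),\quad \mathbb E\|q_1-\theta\|_1=\Theta\Big(\big(\tfrac1M\big)^{1-\frac1a}\Big),\quad \mathbb E\|\bar q-\theta\|_1=O\Big(\big(\tfrac1{nM}\big)^{1-\frac1a}\Big).$$

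By (ii), a token needs about $n\log n_*$ occurrences in the whole corpus to survive. By (iii), the effective sample size is $M/\log n$ rather than $nM$.

Theorem 3.1 also describes two other outcomes of the vote. Let $\psi(r)=\sqrt{br/(1+(b-1)r)}$.

**Corollary 3.1.** The following hold for Adam and averaged AdaGrad.

(i) *Plurality.* In a softmax table, suppose agent $i$ sees context $\omega$ with probability $r_i$, always with the same label $y_i$. If a unique class $c$ maximizes $\sum_{i:y_i=c}\psi(r_i)$, then $p^*_{\omega c}\to1$ as $\delta\to0$.

(ii) *Unbounded loss.* For every $b\ge4$ and $\delta>0$, there is a unigram problem with three agents and four classes in which a class with the same positive frequency at all agents has $p_c^*=0$. On this problem, $\mathbb Ef(\bar x^N)=\Theta(\alpha N)$ whenever $\varepsilon_N\to0$.

For example, suppose a context occurs once at each of 100 agents with equally large data sets, with continuations split 51 to 49. For small $\delta$, the limit gives the first continuation probability close to one.

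### 3.4 A square-root law for general networks

We now drop Assumption 3. Each agent stores $M$ labeled examples and draws batches of size $b$ with replacement. Fix a class $c$, let agent $i$ have $k_i$ examples of it, and put $V=\{i:k_i=0\}$.

Let $j$ be a coordinate for which the one-example derivative $G$ of the loss is nonnegative on every example not labeled $c$. Under cross-entropy this holds for the output bias of class $c$, and for each of its output weights that multiplies a nonnegative feature. Choose $R$ such that

$$\mathbb E_iG^2\le R\,(\mathbb E_iG)^2\qquad\text{for all $x$ and all $i\in V$}.$$

The value $R=M$ always works, since a sum of squares of nonnegative numbers is at most the square of their sum. Define

$$Z^t=\#\{i\in V:\ \partial_jf_i(\bar x^t)\ge\sqrt\delta\}.$$

For the output bias and $i\in V$, the derivative $\partial_jf_i$ is the mean predicted probability of class $c$ on the inputs of agent $i$.

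**Theorem 3.4 (square-root law).** Under Assumptions 1–2, Adam satisfies, for every $\Lambda\ge0$ and with $C$ independent of $\Lambda$,

$$\frac1N\sum_{t=0}^{N-1}\mathbb E\big[Z^t\,\mathbf 1\{\bar x_j^t\ge-\Lambda\}\big]\le\sqrt{\frac{R+2b}M}\sum_i\sqrt{k_i}+C\Big(\frac{1+\Lambda}{\alpha N}+\frac1{\lambda N}+\sqrt\lambda+\frac\alpha\lambda\Big).\tag{6}$$

For $R=M\to\infty$, the limiting coefficient $1$ of $\sum_i\sqrt{k_i}$ cannot be reduced.

With $\lambda\asymp N^{-1/2}$ and $\alpha\asymp N^{-3/4}$, the error term is $O((1+\Lambda)N^{-1/4})$. The weights $\sqrt{k_i}$ are those proposed by Penrose (1946) for assemblies of delegates.

The single-agent veto returns when $R$ stays bounded. Suppose the logits before the bias lie in $[-R_0,R_0]$, and the bias of some other class is fixed at zero. Then $R=e^{4R_0}$ is admissible for the bias of class $c$. Moreover, $Z^t=0$ whenever $\bar x^t_j<-2R_0+\log\sqrt\delta$, so the indicator in (6) can be dropped. If $V\neq\emptyset$ and the right side of (6) is small, then at most steps class $c$ has probability at most $R\sqrt\delta$ on every input, including its own training examples.

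## 4 Conclusions and Discussions

On exponential families and softmax tables, LoDAdaC with private second moments minimizes a weighted sum of its own denominators. For rare classes the resulting vote can demand unanimity, and an i.i.d. split does not prevent this. In the unigram model, one-block Adam-mini avoids the erasure at no communication cost.

The results describe long runs at fixed data and fixed $\delta$, with second-moment memory tending to infinity. The constants in (3), (4) and (6) deteriorate as $\delta\to0$, and we have not measured how quickly erasure appears in practice. It does not occur in our limit when all agents draw fresh samples from one distribution. Outside Assumption 3 we prove only inequality (6), whose conclusion may be harmless for a network that interpolates its data. AMSGrad, whose denominator retains its past maximum, is not covered.

## A Convergence to the minimizer of the hidden objective

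By Assumption 1, $\|m_i^t\|\le B$, and all entries of $\sigma^t=[\sigma_1^t,\dots,\sigma_n^t]$ lie in $[\sqrt\delta,\sqrt{B^2+\delta}]$. Since $(W-I)\mathbf 1=0$,

$$\bar x^{t+1}=\bar x^t-\frac\alpha n\sum_i\frac{m_i^t}{\sigma_i^t}.\tag{7}$$

**Proof of Lemma 3.1.** As in Koloskova et al. (2019), we track the consensus and compression errors together. Write $|Y|=(\mathbb E\|Y\|^2)^{1/2}$ and $\hat\rho=1-\rho$. The local steps of one round move $X$ by at most $\Delta=\alpha KB\sqrt{n/\delta}$. Put

$$a_r=|X_\perp^{rK}|+\Delta,\qquad e_r=|X^{rK}-\underline X^{rK}|+\Delta.$$

Let $Y=X^{(r+1)K-1/2}$ and $E=\underline X^{(r+1)K}-Y$. Then $|Y_\perp|\le a_r$, $|E|\le\eta e_r$, and

$$X^{(r+1)K}=Y+\gamma(Y_\perp+E)(W-I).$$

Using $\|W-I\|_2\le2$ and $\|Y_\perp W\|\le\rho\|Y_\perp\|$, we get

$$a_{r+1}\le(1-\gamma\hat\rho)a_r+2\gamma e_r+\Delta,\qquad e_{r+1}\le(\eta+2\gamma)e_r+2\gamma a_r+\Delta.$$

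Set $\bar a=2\Delta/(\gamma\hat\rho)$. We claim that $a_r\le\bar a$ and $e_r\le\hat\rho\bar a/4$. This holds at $r=0$, where $a_0=e_0=\Delta$. If it holds at $r$, the first recursion gives $a_{r+1}\le\bar a$. The second gives

$$e_{r+1}\le\eta\hat\rho\bar a/4+3\gamma\bar a\le\hat\rho\bar a/4,$$

because $\gamma\le\hat\rho(1-\eta)/50$. Finally, $|X_\perp^t|\le a_r$ for $rK\le t<(r+1)K$. ∎

The next lemma reduces momentum, MLT and CC to error terms. Define

$$y^t=\frac1n\sum_i\frac{\nabla f_i(\bar x^t)}{\sigma_i^t},\qquad z^t=\bar x^t-\frac{\alpha\beta_1}{(1-\beta_1)n}\sum_i\frac{m_i^{t-1}}{\sigma_i^t}.$$

The sequence $z^t$ is a variant of the usual momentum-shifted iterate, and $z^0=x^0$. Let $S^t$ be the array with columns $\sqrt{\mathcal Mv_i(\bar x^t)+\delta}$.

**Lemma A.1.** Let Assumptions 1–2 hold. Let $\varphi$ have a bounded Lipschitz gradient, and let $H$ be twice continuously differentiable on positive arrays. Then

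$$\mathbb E[\varphi(z^{t+1})-\varphi(z^t)]=-\alpha\,\mathbb E\langle\nabla\varphi(\bar x^t),y^t\rangle+O(\alpha(\alpha+\lambda_t)),\tag{8}$$

$$\mathbb E[H(\sigma^{t+1})-H(\sigma^t)]=\lambda_t\,\mathbb E\Big\langle\nabla H(\sigma^t),\frac{(S^t)^2-(\sigma^t)^2}{2\sigma^t}\Big\rangle+O(\lambda_t(\alpha+\lambda_t)).\tag{9}$$

The constant in (8) depends on $\varphi$ only through the bound and the Lipschitz constant of $\nabla\varphi$.

*Proof.* The second-moment update reads

$$(\sigma_i^{t+1})^2-(\sigma_i^t)^2=\lambda_t\big(\mathcal M(g_i^t\circ g_i^t)+\delta-(\sigma_i^t)^2\big).\tag{10}$$

Thus $\sigma^{t+1}-\sigma^t=O(\lambda_t)$. By (7) and the momentum update,

$$z^{t+1}-z^t=-\frac\alpha n\sum_i\Big[\frac{g_i^t}{\sigma_i^t}+\frac{\beta_1}{1-\beta_1}\,m_i^t\circ\Big(\frac1{\sigma_i^{t+1}}-\frac1{\sigma_i^t}\Big)\Big]=-\frac\alpha n\sum_i\frac{g_i^t}{\sigma_i^t}+O(\alpha\lambda_t).$$

Both $z^t-\bar x^t$ and $z^{t+1}-z^t$ are $O(\alpha)$, so

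$$\varphi(z^{t+1})-\varphi(z^t)=\langle\nabla\varphi(\bar x^t),z^{t+1}-z^t\rangle+O(\alpha^2).$$

The variables $X^t$ and $\sigma^t$ are determined before the samples of step $t$ are drawn. Taking conditional expectations therefore replaces $g_i^t$ by $\nabla f_i(x_i^t)$. By Lemma 3.1, replacing $x_i^t$ by $\bar x^t$ costs another $O(\alpha^2)$. This proves (8).

For (9), note that $\sigma_i^{t+1}-\sigma_i^t$ equals the right side of (10) divided by $2\sigma_i^t$, up to $O(\lambda_t^2)$. Expand $H$ to first order, again with error $O(\lambda_t^2)$. Conditioning replaces $g_i^t\circ g_i^t$ by $v_i(x_i^t)$. Since $v_i$ is $2BL$-Lipschitz, Lemma 3.1 replaces this by $v_i(\bar x^t)$ at cost $O(\lambda_t\alpha)$. ∎

Under Assumption 3, define for $p\in\mathcal P$ and positive arrays $\sigma$

$$\Phi(p,\sigma)=\frac1{2n}\sum_{i,c}w_{ic}\Big(\frac{S_{ic}(p)^2}{\sigma_{ic}}+\sigma_{ic}\Big)=\Psi(p)+\frac1{2n}\sum_{i,c}w_{ic}\frac{(S_{ic}(p)-\sigma_{ic})^2}{\sigma_{ic}}.\tag{11}$$

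**Lemma A.2.** Under the hypotheses of Theorem 3.1, $\Phi$ is jointly convex and $\Psi$ has a unique minimizer $p^*$ on $\mathcal P$. Put $\sigma^*=S(p^*)$ and $p^t=p(\bar x^t)$. Then

$$\|p^t-p^*\|^2+\|\sigma^t-\sigma^*\|^2\le C\big(\Phi(p^t,\sigma^t)-\Psi(p^*)\big),\tag{12}$$

where $C$ depends only on the problem and $\delta$. Moreover, $y^t=\nabla_p\Phi(p^t,\sigma^t)$.

*Proof.* By (1), each $S_{ic}^2$ has the form $\|Up-\ell\|^2+e$ for a matrix $U$, a vector $\ell$ and a constant $e\ge\delta$. Hence $S_{ic}^2/\sigma_{ic}$ is jointly convex, being quadratic over linear. Also,

$$\nabla^2S_{ic}\succeq\delta\,U^\top U/S_{ic}^3.$$

The sum of the matrices $U^\top U$ over all pairs $(i,c)$ is diagonal, with entries $\sum_iA_{ic}>0$. Thus $\Psi$ is strongly convex on the compact set $\mathcal P$, which gives uniqueness and $\|p-p^*\|^2\le C(\Psi(p)-\Psi(p^*))$. The last sum in (11) controls $\|\sigma^t-S(p^t)\|^2$, and $S$ is Lipschitz. This proves (12).

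When $\mathcal M$ is the identity, differentiation gives

$$\partial_{p_c}\Phi=\frac1n\sum_i\frac{w_{ic}A_{ic}(p_c-q_{ic})}{\sigma_{ic}}.$$

At $(p^t,\sigma^t)$ this equals $y_c^t$ by (1). For Adam-mini, $w_{ic}/\sigma^t_{ic}$ does not depend on $c$ and $\mathcal M$ preserves the sum of the entries, so the same formula holds. ∎

**Proof of Theorem 3.1.** We use two nonnegative potentials:

$$D(x)=h(x)-\langle p^*,x\rangle+h^*(p^*),\qquad H(\sigma)=\frac1n\sum_{i,c}w_{ic}\Big(\sigma_{ic}-\sigma_{ic}^*-\sigma_{ic}^*\log\frac{\sigma_{ic}}{\sigma_{ic}^*}\Big).$$

We have $\nabla D(x)=p(x)-p^*$. Entry by entry, we also have

$$\frac{\partial H}{\partial\sigma}\cdot\frac{S^2-\sigma^2}{2\sigma}=-(\sigma-\sigma^*)\,\frac w{2n}\Big(1-\frac{S^2}{\sigma^2}\Big)=-(\sigma-\sigma^*)\,\frac{\partial\Phi}{\partial\sigma}.$$

Write $D_t=\mathbb ED(z^t)$, $H_t=\mathbb EH(\sigma^t)$ and $\Gamma_t=\mathbb E\Phi(p^t,\sigma^t)-\Psi(p^*)\ge0$. Since $\Phi(p^*,\sigma^*)=\Psi(p^*)$, joint convexity and Lemmas A.1–A.2 give

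$$
\begin{aligned}
\Gamma_t&\le\mathbb E\big[\langle\nabla_p\Phi(p^t,\sigma^t),p^t-p^*\rangle+\langle\nabla_\sigma\Phi(p^t,\sigma^t),\sigma^t-\sigma^*\rangle\big]\\
&\le\frac{D_t-D_{t+1}}\alpha+\frac{H_t-H_{t+1}}{\lambda_t}+C(\alpha+\lambda_t).
\end{aligned}\tag{13}
$$

For constant $\lambda_t$, summing (13) gives $\frac1N\sum_t\Gamma_t\le C\varepsilon_N$.

For averaged AdaGrad, note that $H(\sigma^t)\le C\|\sigma^t-\sigma^*\|^2$. By (12), we can fix $\kappa\in(0,\frac12]$ with $4\kappa H_t\le\Gamma_t$ for all $t$. Put $t_0=\lceil1/\alpha\rceil$. Since $\Gamma_t\le C$, we may assume $t_0<N$. Multiply (13) by $(t+1)^{\kappa-1}$ and sum over $t_0\le t<N$. The three terms on the right are bounded as follows.

- The weights decrease, and $D_{t_0}\le C$ because $\|z^{t_0}-x^0\|\le C$. So the $D$-terms total at most $C\alpha^{-\kappa}$.
- Sum the $H$-terms by parts and use $(t+1)^\kappa-t^\kappa\le2\kappa(t+1)^{\kappa-1}$. They total at most $C\alpha^{-\kappa}+\frac12\sum_{t=t_0}^{N-1}(t+1)^{\kappa-1}\Gamma_t$.
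- The error terms total at most $C(\alpha N^\kappa+1)$.

Hence $\sum_{t=t_0}^{N-1}(t+1)^{\kappa-1}\Gamma_t\le C(\alpha^{-\kappa}+\alpha N^\kappa)$. Each weight is at least $N^{\kappa-1}$, and $\sum_{t<t_0}\Gamma_t\le C/\alpha$. So $\frac1N\sum_t\Gamma_t\le C\varepsilon_N$ in this case too. Now (3) follows from (12) and Lemma 3.1.

For (4), apply (8) to the coordinate functions and sum over $t$:

$$\frac{x^0-\mathbb E\bar x^N}{\alpha N}=\frac1N\sum_t\mathbb E\nabla_p\Phi(p^t,\sigma^t)+O\Big(\alpha+\frac1N+\frac1N\sum_t\lambda_t\Big).$$

The last term is $O(\sqrt{\varepsilon_N})$. The map $\nabla_p\Phi$ is Lipschitz on the compact region concerned, and $\nabla_p\Phi(p^*,\sigma^*)=\nabla\Psi(p^*)$. Inequality (12) and Cauchy–Schwarz finish the proof. ∎

## B The outcome of the vote

In the unigram model with Adam or averaged AdaGrad, $\partial_c\Psi(p)=\phi_c(p_c)$, where

$$\phi_c(p)=\frac1n\sum_i\frac{p-q_{ic}}{\sqrt{(p-q_{ic})^2+q_{ic}(1-q_{ic})/b+\delta}}.$$

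Each $\phi_c$ is strictly increasing. A point $p^*$ of the simplex minimizes $\Psi$ if and only if there is a $\nu\in\mathbb R$ with

$$\phi_c(p_c^*)\ge\nu\ \text{ for all }c,\qquad\text{with equality whenever }p_c^*>0.\tag{14}$$

**Proof of Theorem 3.2.** (i) We first show that $\nu\le\bar\nu$. We may assume $\nu>0$. Then (14) forces $p_c^*>\underline q_c$ for all $c$. Since $q_{ic}(1-q_{ic})\ge\underline q_c/2$, it also gives

$$\nu\sqrt{\underline q_c/(2b)}\le p_c^*-\underline q_c.$$

Summing over $c$ yields $\nu\le\bar\nu$.

For $p\ge0$, the $i$th summand of $\phi_c(p)$ is at least its value at $p=0$, which is at least $-\sqrt{bq_{ic}}$. If $p>\sqrt\delta$ and $q_{ic}=0$, the summand exceeds $1/\sqrt2$. By concavity of the square root, $p_c^*>\sqrt\delta$ would therefore imply

$$\nu=\phi_c(p_c^*)>\pi_c/\sqrt2-\sqrt{b\bar q_c}\ge\bar\nu,$$

a contradiction.

(ii) Fix $c$ and let $r(q)=\sqrt{(\bar q_c-q)^2+q(1-q)/b+\delta}$. Then

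$$r(q)^2-r(\bar q_c)^2=\frac{q-\bar q_c}b\,\big[(b-1)(q-\bar q_c)+1-2\bar q_c\big].$$

By hypothesis, the bracket is nonnegative at every $q=q_{ic}$. Hence

$$\frac{\bar q_c-q_{ic}}{r(q_{ic})}\ge\frac{\bar q_c-q_{ic}}{r(\bar q_c)},$$

and averaging over $i$ gives $\phi_c(\bar q_c)\ge0$. Some class in the support of $p^*$ has $p_c^*\ge\bar q_c$. For that class, (14) gives

$$\nu=\phi_c(p_c^*)\ge0.\tag{15}$$

Since $\phi_c(p)<0$ for $p<\underline q_c$, we conclude from (14) that $p_c^*\ge\underline q_c$ for every class.

(iii) For each $i$, the nonnegative numbers $q_{ic}-\underline q_c$ sum to $\tau$. Thus $\bar q_c-\underline q_c\le\tau$, and (ii) applies. A class that some agent lacks has $\bar q_c\le\tau$ and $\pi_c\ge1/n$. Also $\bar\nu\le\sqrt{2b}\,\tau/(1-\tau)\le\sqrt{b\tau}$. Since $2\sqrt{2b\tau}<1/n$, part (i) applies to this class.

For Adam-mini, $S_{ic}$ is a scalar $S_i$ with

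$$d(S_i^2-\delta)=\|p-q_i\|^2+(1-\|q_i\|^2)/b.$$

The minimizer of $\Psi$ over $\mathbb R^d$ solves $\sum_i(p-q_i)/S_i=0$. It is an average of the $q_i$ with weights proportional to $1/S_i$, so it lies in the simplex and equals $p^*$. All entries of $p^*$ and $q_i$ are at most $1/3$. Therefore $d(S_i^2-\delta)\in[\frac2{3b},\frac53]$ at $p^*$, and each weight is at least $1/(2n\sqrt b)$. ∎

**Proof of Theorem 3.3.** We use three consequences of (5). They hold for $1/(20M)\le y\le C\log M/M$ and large $M$, and the first holds for all $y\in(0,1]$.

- **(Z1)** $\sum_c\min\{\theta_c,\sqrt{y\theta_c}\}=O(y^{1-1/a})$. To see this, split the sum at $c=y^{-1/a}$.
- **(Z2)** There are $\Omega(y^{-1/a})$ classes with $\theta_c\ge y$, namely all $c\le(\kappa_1/y)^{1/a}$.
- **(Z3)** There are $\Omega(y^{-1/a})$ classes with $\Omega(y)\le\theta_c\le y$, namely all $c\in[J,2J]$ with $J=\lceil(\kappa_2/y)^{1/a}\rceil$.

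Put $y_0=\log M/M$. Let $\mathcal E$ be the event that

$$|q_{ic}-\theta_c|\le C_0\big(\sqrt{\theta_cy_0}+y_0\big)\qquad\text{for all }i,c.$$

For large $C_0$, we have $\Pr(\mathcal E)=1-O(1/M)$. Indeed, Bernstein's inequality and a union bound cover the classes $c\le M^{3/(a-1)}$. The remaining classes have total mass $O(M^{-3})$, so with probability $1-O(1/M)$ none of them is sampled.

Work on $\mathcal E$, with $M$ large. All $q_{ic}\le1/3$ and the hypothesis of Theorem 3.2(ii) holds. For a large constant $C_1$, every class with $\theta_c\ge C_1y_0$ has $\underline q_c\ge\theta_c/2$. Thus $\tau<1$, and Theorem 3.2(ii) and (15) give $p^*\ge\underline q$ and $\nu\ge0$. By (Z1) and (Z2),

$$\tau=\sum_c(\theta_c-\underline q_c)=O(y_0^{1-1/a}),\qquad\sum_c\sqrt{\underline q_c}=\Omega(y_0^{1/2-1/a}).$$

So $\bar\nu=O(\sqrt{y_0})$. A class with $\pi_c>0$ has $\theta_c<C_1y_0$, and hence $\bar q_c=O(y_0)$. Theorem 3.2(i) now gives a constant $C_2$ such that, on $\mathcal E$,

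$$\pi_c\ge C_2\sqrt{\log M/M}\quad\Longrightarrow\quad p_c^*\le\sqrt\delta.\tag{16}$$

For a converse, evaluate $\phi_c$ at $p=1/(2M)$. An agent that holds $c$ has $q=q_{ic}\ge1/M\ge\delta$, so its summand is at most

$$-\frac{q/2}{\sqrt{q^2/4+q+\delta}}\le-\frac{\sqrt q}3\le-\frac1{3\sqrt M}.$$

Every other summand is at most $1$. Thus $\phi_c(\frac1{2M})\le\pi_c-\frac{1-\pi_c}{3\sqrt M}$. Since $\nu\ge0$, we obtain from (14) that, on $\mathcal E$,

$$\pi_c\le\frac1{5\sqrt M}\quad\Longrightarrow\quad p_c^*\ge\frac1{2M}.\tag{17}$$

(i) Take $\kappa_0\le1/C_2$. If $\pi_c>0$, then $\pi_c\ge1/n$ and (16) applies. Otherwise $p_c^*\ge\underline q_c\ge1/M$.

(ii) The variable $n\pi_c$ is binomial with success probability $\mu_c=(1-\theta_c)^M$.

Below the threshold, $\mu_c\ge\frac12n_*^{-(1-\epsilon)}$ for large $M$, so $n\mu_c\to\infty$. By Chebyshev's inequality, $\pi_c\ge\mu_c/2\ge\frac14M^{-(1-\epsilon)/2}$ with probability tending to one. Then (16) applies.

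Above the threshold, $\mu_c\le n_*^{-1-\epsilon}$. By Markov's inequality, $\pi_c<1/(5n_*)$ with probability at least $1-5n_*^{-\epsilon}$. If $n_*=n$, this means $\pi_c=0$, and otherwise $n_*=\sqrt M$. In both cases (17) applies.

(iii) On $\mathcal E$,

$$\|p^*-\theta\|_1=2\sum_c(\theta_c-p_c^*)_+\le2\sum_c(\theta_c-\underline q_c)_+.$$

For $s\ge0$, the binomial moment generating function gives $\mathbb Ee^{s(\theta_c-q_{ic})}\le e^{s^2\theta_c/(2M)}$. The usual bound on an expected maximum then yields

$$\mathbb E(\theta_c-\underline q_c)_+\le\min\big\{\theta_c,\sqrt{2\theta_c\log(n+1)/M}\big\}.$$

The upper bound follows from (Z1), since the complement of $\mathcal E$ contributes $O(1/M)$.

For the lower bound, take the classes in (Z3) with $y=\log n/(8M)$. For small $\kappa_0$, they satisfy $\theta_c\ge2\sqrt\delta$. They also satisfy $\mu_c\ge e^{-2M\theta_c}\ge n^{-1/4}$, so $n\mu_c\ge1$. The Paley–Zygmund inequality gives $\Pr(\pi_c\ge\mu_c/2)\ge1/8$. Since $\mu_c/2\ge M^{-1/4}/2$, (16) implies

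$$\mathbb E|p_c^*-\theta_c|\ge\big(\tfrac18-O(1/M)\big)\,\theta_c/2.$$

Summing over these classes gives $\Omega(y^{1-1/a})$.

Finally, an empirical frequency based on $m$ samples has mean absolute error at most $\min\{2\theta_c,\sqrt{\theta_c/m}\}$. So (Z1) gives the upper bounds for $q_1$ and $\bar q$. For the lower bound on $q_1$, use (Z3) with $y=1/M$. Agent 1 misses each of these classes with probability at least $1/4$. ∎

**Proof of Corollary 3.1.** (i) Both $\Psi$ and $\mathcal P$ split over contexts. In context $\omega$, Example 1.2 gives $s=0$ and $w\sqrt A=\psi(r_i)$. As $\delta\to0$, this part of $\Psi$ converges uniformly on the simplex to

$$\frac1n\sum_i\psi(r_i)\,\|p_\omega-e_{y_i}\|_1=\frac2n\sum_i\psi(r_i)\,(1-p_{\omega y_i}).$$

This affine function has the unique minimizer $e_c$. By compactness, the minimizers converge to it.

(ii) For $i=1,2,3$, let $q_{ii}=0$ and $q_{i4}=\epsilon$, and give the other two classes probability $(1-\epsilon)/2$ each. Put $\nu=\phi_1(1/3)=\phi_2(1/3)=\phi_3(1/3)$. At $\epsilon=0$,

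$$\nu=\frac19\Big[\Big(\frac19+\delta\Big)^{-1/2}-\Big(\frac1{36}+\frac1{4b}+\delta\Big)^{-1/2}\Big]<0=\phi_4(0),$$

because $b\ge4$. By continuity, $\nu<\phi_4(0)$ for some $\epsilon>0$. Then (14) shows that $p^*=(\frac13,\frac13,\frac13,0)$. By (4),

$$\frac{\mathbb E[\bar x_1^N-\bar x_4^N]}{\alpha N}\to\phi_4(0)-\nu>0.$$

The lower bound on the loss follows from $f(x)\ge\epsilon(h(x)-x_4)\ge\epsilon(x_1-x_4)$. The upper bound follows from (7), since $f$ is Lipschitz. ∎

## C The square-root law

**Proof of Theorem 3.4.** Fix $x$, and write $\mu_i=\partial_jf_i(x)=\mathbb E_iG$. Sampling with replacement gives

$$v_{ij}=(1-1/b)\,\mu_i^2+\mathbb E_iG^2/b.$$

Suppose $\mu_i<0$. Only examples of class $c$ can have $G<0$, so Cauchy–Schwarz gives $\mu_i^2\le(k_i/M)\,\mathbb E_iG^2$. Hence every agent satisfies

$$\mu_i/\sqrt{v_{ij}+\delta}\ge-\sqrt{bk_i/M}.$$

If $i\in V$ and $\mu_i\ge\sqrt\delta$, then $v_{ij}+\delta\le(2+R/b)\mu_i^2$. Adding these estimates at $x=\bar x^t$ gives

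$$\sum_i\frac{\partial_jf_i(\bar x^t)}{S_{ij}^t}\ge\sqrt{\frac b{R+2b}}\;Z^t-\sqrt{\frac bM}\sum_i\sqrt{k_i}.\tag{18}$$

Next we compare $S^t$ with the actual denominators. The error $e_i^t=u_i^{t-1}-v_i(\bar x^t)$ satisfies

$$e_i^{t+1}=(1-\lambda)e_i^t+\lambda\big[g_i^t\circ g_i^t-v_i(x_i^t)\big]+\lambda\big[v_i(x_i^t)-v_i(\bar x^t)\big]+\big[v_i(\bar x^t)-v_i(\bar x^{t+1})\big].$$

The first bracket is a bounded martingale difference. The other two have expected norm $O(\alpha)$, by Lemma 3.1 and (7). Unrolling the recursion and using orthogonality of martingale differences gives

$$\mathbb E\|e_i^t\|\le C\big((1-\lambda)^t+\sqrt\lambda+\alpha/\lambda\big).\tag{19}$$

The left side of (18) differs from $ny_j^t$ by at most $C\sum_i\|e_i^t\|$.

Let $\zeta(s)=\min\{1,(s+\Lambda+1)_+\}$ and $\varphi(x)=\int_{-\infty}^{x_j}\zeta(s)\,ds$. Then $\varphi\ge0$, $\varphi(x^0)\le|x_j^0|+\Lambda+1$, and $\nabla\varphi$ is bounded by $1$ and $1$-Lipschitz. Summing (8) gives

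$$\frac1N\sum_t\mathbb E\big[\zeta(\bar x_j^t)\,y_j^t\big]\le C\Big(\frac{1+\Lambda}{\alpha N}+\alpha+\lambda\Big).$$

Insert (18) and (19), and use $\mathbf 1\{s\ge-\Lambda\}\le\zeta(s)\le1$. This proves (6).

To see that the coefficient is optimal, fix counts with $1\le|V|<\sum_i\sqrt{k_i}$, and take a table with two labels and two contexts. Put all examples of class $c$ in context $\omega$. Give each agent in $V$ one example of the other class there, and put all remaining examples in the second context. Let $j=(\omega,c)$ and $x^0=0$.

For fixed $b$, $\psi(k/M)/\psi(1/M)\to\sqrt k$ as $M\to\infty$. So class $c$ wins the vote in Corollary 3.1(i) for large $M$. Choose $\delta$ so small that $p_j^*>3/4$ and $\sqrt\delta\le1/(2M)$.

Now let the error term in (6) tend to zero. Then $\varepsilon_N\to0$, and by (3), $p_j(\bar x^t)\ge1/2$ outside a vanishing expected fraction of the steps. At such steps $\partial_jf_i=p_j/M\ge\sqrt\delta$ for all $i\in V$, so $Z^t=|V|$. The two logits of $\omega$ receive opposite local updates, so their network averages sum to zero by (7), and hence $\bar x_j^t\ge0$ at these steps. The left side of (6) therefore tends to $|V|$. Since $|V|/\sum_i\sqrt{k_i}$ can be arbitrarily close to $1$, the coefficient cannot be reduced. ∎
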